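\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bd}{\boldsymbol d}

\title{One Variance Identity: A Short Proof of Exact Midpoint Sampling\\
in Gaussian Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching sampler that takes finitely many steps usually misses its target, even when the velocity field is known exactly. Levy and Elad recently proved that this error can be removed for Gaussian targets and the explicit midpoint method: for every large number $S$ of uniform steps, a polynomial correction of size $O(1/S)$ to the conditional optimal transport (CondOT) noise schedule makes the sampler exact. We give a short, self-contained proof of their theorem, with all of its rates and constants. The proof rests on an algebraic identity that splits the variance error of one step into two quadrature errors and the error of the Euler predictor. The CondOT variance is quadratic in time, so both quadrature errors vanish, and the third term is given by a discriminant. This identity replaces the three series computations of the original proof. It also shows that CondOT never overestimates the variance, on any grid.
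\end{abstract}

\section{Introduction}

Flow matching \citep{lipman2023} turns noise into data by integrating an ordinary differential equation. A schedule specifies how noise and data are mixed at each time. The exact flow reaches the target whichever schedule is used, but the output of a numerical solver depends on this choice. For a Gaussian target the field is explicit, so the dependence can be studied without any learning error.

\citet{levy2026} carried out this study for the explicit midpoint method. They found that the CondOT schedule gains an order of accuracy over a generic schedule. Their main theorem then removes the remaining error: one scalar noise schedule, close to CondOT, makes the sampler exact in all eigendirections at once. The proof expands the logarithm of the midpoint multiplier to third order, expands it again to fourth order for CondOT, and separately expands its derivative in the schedule coefficients. In each computation, many terms collapse to a short expression. Is there a single reason for these cancellations?

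We show that they come from the \emph{square} of the multiplier, which propagates the variance. The variance error of one step is exactly a combination of a midpoint-rule error, a trapezoidal-rule error, and the error of the Euler predictor. Verifying this amounts to expanding $(1+x)^2$. For CondOT the two rules are applied to an affine function, so they are exact, and the one-step error has a closed form.

We then deduce the calibration theorem. After normalization, the terminal error is a Riemann sum of a single smooth function. The identity gives the first-order behavior of this function at CondOT, and Banach's fixed-point theorem does the rest. The appendices contain complete proofs and assume no result of \citet{levy2026}. Section~\ref{s:related} lists the ideas that we take from that paper.

\section{Problem Setup and Sampling Error}
\label{s:setup}

We work in the setting of \citet{levy2026}, with their linear signal schedule $\alpha_t=t$.

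\paragraph{Gaussian path.}
The target is $\mathcal N(\mu,\Sigma)$ on $\mathbb R^N$, where $\Sigma^{-1}=U\diag(\lambda_1,\ldots,\lambda_N)U^\top$ with $U$ orthogonal and all $\lambda_k>0$. For independent $z\sim\mathcal N(\mu,\Sigma)$ and $\epsilon\sim\mathcal N(0,I)$, put $X_t=tz+\beta_t\epsilon$. Every noise schedule $\beta$ in this paper is a polynomial with $\beta_0=1$ and $\beta_1=0$. Define
\begin{equation}
 v_k(t)=\beta_t^2+\frac{t^2}{\lambda_k},
 \qquad
 A_k(t)=\frac{v_k'(t)}{2v_k(t)},
 \label{e:vA}
\end{equation}
where primes denote time derivatives. The function $v_k$ is the variance of $X_t$ in eigendirection $k$, and it is positive for every real $t$.

\paragraph{The exact field.}
By Gaussian conditioning, the flow matching field $u_t(x)=\mathbb E[X_t'\mid X_t=x]$ is
\begin{equation}
 u_t(x)=\mu+U\diag\big(A_1(t),\ldots,A_N(t)\big)U^\top(x-t\mu).
 \label{e:field}
\end{equation}

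\paragraph{The midpoint sampler.}
On a grid $0=t_0<\cdots<t_S=1$ with steps $h_n=t_{n+1}-t_n$, the sampler sets $Y_0=\epsilon$ and
\begin{equation}
 Y_{n+1}=Y_n+h_n\,u_{t_n+h_n/2}\Big(Y_n+\frac{h_n}{2}u_{t_n}(Y_n)\Big).
 \label{e:sampler}
\end{equation}
Its loss is the squared Wasserstein distance $J_S(\beta)=W_2^2\big(\operatorname{Law}(Y_S),\mathcal N(\mu,\Sigma)\big)$. To a step of length $h$ starting at $t$ we attach a multiplier and a variance ratio,
\begin{equation}
 g_k(t,h)=1+hA_k\Big(t+\frac h2\Big)\Big(1+\frac h2A_k(t)\Big),
 \qquad
 \rho_k(t,h)=\frac{g_k(t,h)^2\,v_k(t)}{v_k(t+h)}.
 \label{e:g}
\end{equation}
Thus $\rho_k=1$ means that the step carries the correct variance at $t$ to the correct variance at $t+h$.

\begin{proposition}
\label{p:loss}
Let $D_k=\prod_{n=0}^{S-1}g_k(t_n,h_n)$. Then $Y_S=\mu+U\diag(D_1,\ldots,D_N)U^\top\epsilon$, and
\begin{equation}
 J_S=\sum_{k=1}^N\big(|D_k|-\lambda_k^{-1/2}\big)^2,
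 \qquad
 \lambda_kD_k^2=\prod_{n=0}^{S-1}\rho_k(t_n,h_n).
 \label{e:loss}
\end{equation}
\end{proposition}

This reduction is essentially Proposition~2 of \citet{levy2026}. Appendix~\ref{a:setup} proves it for completeness.

\section{The Variance Identity and CondOT Superconvergence}
\label{s:identity}

Fix an eigendirection and omit its index. For a step from $t$ to $t+h$ with midpoint $m=t+h/2$, define
\begin{align*}
 E_{\rm mid}&=v(t)+hv'(m)-v(t+h),\\
 E_{\rm trap}&=v(t)+\tfrac h4\big(v'(t)+v'(m)\big)-v(m),\\
 E_{\rm Euler}&=\big(1+\tfrac h2A(t)\big)^2v(t)-v(m).
\end{align*}
The first is the error of the midpoint rule for $\int_t^{t+h}v'$. The second is the error of the trapezoidal rule for $\int_t^mv'$. The third is the variance error of the Euler predictor.

For CondOT, $\beta_t=1-t$, we write $v_k$ and $A_k$ as
\[
 q_k(t)=(1-t)^2+\frac{t^2}{\lambda_k},
 \qquad
 a_k(t)=\frac{q_k'(t)}{2q_k(t)}.
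\]

\begin{lemma}[Variance identity]
\label{l:identity}
For every schedule and every step,
\begin{equation}
 \boxed{\;g(t,h)^2v(t)-v(t+h)
 =E_{\rm mid}+2hA(m)E_{\rm trap}+h^2A(m)^2E_{\rm Euler}.\;}
 \label{e:identity}
\end{equation}
In particular,
\begin{align}
 \rho(t,h)&=1-\frac{h^3v'''(t)}{24\,v(t)}+O(h^4)
 &&\text{for every schedule, as }h\to0,
 \label{e:general}\\
 \rho(t,h)&=1-\frac{h^4a(m)^2}{4\lambda\,q(t)\,q(t+h)}
 &&\text{for CondOT and every }h.
 \label{e:condot}
\end{align}
\end{lemma}

Multiplying \eqref{e:condot} over the steps gives the terminal variance of CondOT on any grid.

\begin{corollary}
\label{c:super}
For CondOT, on every grid and in every eigendirection,
\begin{equation}
 \lambda_kD_k^2=\prod_{n=0}^{S-1}
 \left(1-\frac{h_n^4\,a_k(t_n+h_n/2)^2}{4\lambda_k\,q_k(t_n)\,q_k(t_{n+1})}\right)\leq1.
 \label{e:product}
\end{equation}
As $h_{\max}=\max_nh_n\to0$, we have $D_k-\lambda_k^{-1/2}=O(h_{\max}^3)$ and $J_S=O(h_{\max}^6)$.
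\end{corollary}

Appendix~\ref{a:identity} proves both statements. The two rates are the superconvergence theorem of \citet[Theorem~3]{levy2026}, who also showed that the variance is underestimated on fine uniform grids. Formula~\eqref{e:product} needs no restriction on the step size. For example, take $\lambda=1/4$ and a single step. Then $a(0)=-1$ and $a(1/2)=6/5$, so $D=8/5$, and both $\lambda D^2$ and the product equal $16/25$.

\section{Exact Calibration Near CondOT}
\label{s:calibration}

From now on the grid is uniform, with $h=1/S$ and $t_n=nh$. Label the precision eigenvalues so that $\lambda_1,\ldots,\lambda_r$ are the distinct ones. For $\bth\in\mathbb R^r$ and $1\leq j,k\leq r$, put
\begin{gather}
 \beta_{\bth}(t)=(1-t)\Big(1+\sum_{j=1}^r\theta_jt^j\Big),
 \qquad
 p_j(t)=\big[2t^j(1-t)^2\big]''',
 \label{e:family}\\
 d_k=-\frac1{24}-\frac{\pi(1+\lambda_k)^3}{256\lambda_k^{3/2}}.
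 \label{e:dk}
\end{gather}

\begin{theorem}[{\citealp[Theorem~5]{levy2026}}]
\label{t:main}
For every $\Sigma\succ0$, the following statements hold.
\begin{enumerate}
\item[(i)] The linear system
\begin{equation}
 \sum_{j=1}^rK_j\int_0^1\frac{p_j(t)}{q_k(t)}\,dt=48d_k,
 \qquad k=1,\ldots,r,
 \label{e:system}
\end{equation}
has exactly one solution $\bK\in\mathbb R^r$.
\item[(ii)] $J_S(\beta_{\bK/S})=O(S^{-8})$ as $S\to\infty$.
\item[(iii)] There is $\delta>0$ such that, for all sufficiently large $S$, the ball $\|\bth\|\leq\delta$ contains exactly one vector $\bth_S$ with $J_S(\beta_{\bth_S})=0$. It satisfies $\bth_S=\bK/S+O(S^{-2})$. Within this ball, zero loss is equivalent to $Y_S=\mu+\Sigma^{1/2}\epsilon$.
\end{enumerate}
\end{theorem}

Part (iii) states local uniqueness on a ball that does not depend on $S$. This slightly sharpens the original proof, which works on a ball of radius $O(1/S)$.

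The proof, in Appendix~\ref{a:calibration}, studies the smooth function $G_k=(\log\rho_k)/(2h^3)$. Only its linear part at $(h,\bth)=(0,0)$ is needed, and this is determined by its restrictions to $h=0$ and to $\bth=0$. The first restriction is given by \eqref{e:general} and produces the matrix in \eqref{e:system}. The second is given by \eqref{e:condot} and produces the right-hand side.

\section{Related Work and Scope}
\label{s:related}

Theorem~\ref{t:main} is due to \citet{levy2026}, whose proof is the only earlier one that we know. We keep their reduction to eigendirections, their logarithmic error, and their fixed-point iteration. Our Lemma~\ref{l:matrix} is a transposed version of their sign-change argument, with the same change of variable. Working with a right null vector lets us write down the test function directly. Arguments of this kind are classical for Chebyshev systems \citep{karlin1966}. Lemma~\ref{l:integral} uses their tangent substitution.

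The new ingredient is Lemma~\ref{l:identity}. It replaces the third- and fourth-order computations in their Propositions~B.1 and~B.2, together with the differential identities for $A_k$ used to simplify them. Their Lemma~C.2 needs a further expansion, because a remainder bound cannot be differentiated. We avoid that step by the standard device of dividing a smooth function by the power of $h$ to which it vanishes. As a result, no derivative of $A_k$ or $g_k$ is ever computed.

Tracking a squared norm through a Runge--Kutta step is an old idea. It underlies algebraic stability \citep{burrage1979,crouzeix1979}; see \citet[Section~1.1]{ketcheson2019} for the usual energy identity. For linear conservative systems, \citet{sun2019} show that methods of even order gain an order of accuracy in the energy. Identity~\eqref{e:identity} is a computation of the same type, arranged to compare the step with a prescribed variance path.

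Gaussian targets have also been used to analyze other samplers. \citet{pierret2024} compute exact Wasserstein errors for diffusion models. \citet{claustre2026} emphasize that the flow matching field depends only on the variance path, and study when Euler sampling is exact under direction-dependent schedules. Our scope is the superconvergence and calibration theorems of \citet{levy2026}. We do not revisit their experiments or their separate characterization of the signal schedule $\alpha_t=t$.

\section{Conclusion}

The midpoint sampler is unusually accurate for CondOT because its variance error is built from two quadrature rules that are exact when the variance is quadratic. One identity makes this precise, and it supplies both the residual error and the response to a change of schedule. Exact calibration then follows from a Riemann sum, a sign argument, and the contraction principle. As in the original theorem, the budget threshold depends on the spectrum, and we have not made it explicit.

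\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Problem Setup and Sampling Error}
\label{a:setup}

\begin{proof}[Proof of Proposition~\ref{p:loss}]
By \eqref{e:field}, the step \eqref{e:sampler} sends the $k$th coordinate $y$ of $U^\top(Y_n-t_n\mu)$ to the $k$th coordinate $g_k(t_n,h_n)y$ of $U^\top(Y_{n+1}-t_{n+1}\mu)$. This gives the formula for $Y_S$. By the Cauchy--Schwarz inequality, any coupling of $Y_S$ with the target has mean squared difference at least $(|D_k|-\lambda_k^{-1/2})^2$ in direction $k$. Both laws have mean $\mu$ and independent coordinates in the basis $U$, so scaling a common standard Gaussian vector attains all these bounds at once. Finally, the factors $v_k(t_n)/v_k(t_{n+1})$ telescope to $v_k(0)/v_k(1)=\lambda_k$.
\end{proof}

\section{The Variance Identity and CondOT Superconvergence}
\label{a:identity}

\begin{proof}[Proof of Lemma~\ref{l:identity}]
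Put $x=hA(m)$ and $b=1+\frac h2A(t)$, so that $g=1+xb$. Since $v'=2Av$, the right-hand side of \eqref{e:identity} is
\[
 \big[v(t)+2x\,v(m)-v(t+h)\big]
 +2x\big[b\,v(t)+(\tfrac x2-1)v(m)\big]
 +x^2\big[b^2v(t)-v(m)\big].
\]
The terms in $v(m)$ cancel, and the coefficient of $v(t)$ is $(1+xb)^2$. This proves \eqref{e:identity}.

The usual error formulas for the two quadrature rules give $E_{\rm mid}=-h^3v'''(t)/24+O(h^4)$ and $E_{\rm trap}=O(h^3)$. Also,
\begin{equation}
 E_{\rm Euler}=\Big[v(t)+\frac h2v'(t)-v(m)\Big]+\frac{h^2v'(t)^2}{16\,v(t)}=O(h^2).
 \label{e:euler}
\end{equation}
Dividing \eqref{e:identity} by $v(t+h)$ gives \eqref{e:general}.

For CondOT, $q'$ is affine, so $E_{\rm mid}=E_{\rm trap}=0$. The bracket in \eqref{e:euler} equals $-h^2q''/8$. Hence
\[
 E_{\rm Euler}=\frac{h^2\big(q'(t)^2-2q(t)q''\big)}{16\,q(t)}=-\frac{h^2}{4\lambda\,q(t)},
\]
because $(q')^2-2qq''$ is the discriminant $-4/\lambda$ of $q(t)=(1+1/\lambda)t^2-2t+1$. Dividing \eqref{e:identity} by $q(t+h)$ gives \eqref{e:condot}.
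\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:super}]
The product formula follows from \eqref{e:loss} and \eqref{e:condot}. Its factors lie in $[0,1]$, since $\rho_k\geq0$ by definition. Therefore
\[
 0\leq1-\lambda_kD_k^2\leq\sum_n\big(1-\rho_k(t_n,h_n)\big)
 =O\Big(\sum_nh_n^4\Big)=O(h_{\max}^3).
\]
On fine grids $D_k>0$, because $g_k(t,h)=1+O(h)$ uniformly on $[0,1]$. Taking square roots and using \eqref{e:loss} gives both rates.
\end{proof}

\section{Exact Calibration Near CondOT}
\label{a:calibration}

We first treat the two sides of the linear system \eqref{e:system}, and then connect that system to the sampler.

\subsection{The linear system}

Write \eqref{e:system} as $L\bK=-\bd$, where
\[
 L_{kj}=-\frac1{48}\int_0^1\frac{p_j}{q_k}\,dt,
 \qquad \bd=(d_1,\ldots,d_r)^\top.
\]

\begin{lemma}
\label{l:matrix}
The matrix $L$ is invertible.
\end{lemma}

\begin{proof}
Suppose that $L\boldsymbol c=0$ with $\boldsymbol c\neq0$. Since $\deg p_j=j-1$, the polynomial $p=\sum_jc_jp_j$ is nonzero and has degree less than $r$. It satisfies $\int_0^1p/q_k\,dt=0$ for every $k$. Let $\tau_1,\ldots,\tau_\ell$ be its roots in $(0,1)$, listed with multiplicity, so that $0\leq\ell<r$.

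The function $y(t)=(1-t)^2/t^2$ is strictly decreasing on $(0,1)$, and $q_k=t^2(y+1/\lambda_k)$. Since the $\lambda_k$ are distinct and $\ell<r$, partial fractions in $y$ give constants $b_k$ with
\[
 w(t):=\frac{\prod_{i=1}^\ell\big(y(\tau_i)-y(t)\big)}{t^2\prod_{k=1}^r\big(y(t)+1/\lambda_k\big)}
 =\sum_{k=1}^r\frac{b_k}{q_k(t)}.
\]
Thus $\int_0^1pw\,dt=0$. But on $(0,1)$ the function $w$ has the sign of $\prod_i(t-\tau_i)$, and so does either $p$ or $-p$. Hence $pw$ has one strict sign away from the points $\tau_i$, a contradiction.
\end{proof}

\begin{lemma}
\label{l:integral}
For every $k$, $\displaystyle d_k=-\frac18\int_0^1\frac{a_k^2}{\lambda_kq_k^2}\,dt$.
\end{lemma}

\begin{proof}
Omit $k$ and substitute $(1+\lambda)t-\lambda=\sqrt\lambda\tan\psi$. Then
\[
 q=\frac1{(1+\lambda)\cos^2\psi},\qquad
 a=\frac{\tan\psi}{\sqrt\lambda\,q},\qquad
 dt=\sqrt\lambda\,q\,d\psi,
\]
and $\psi$ runs from $-\gamma$ to $\pi/2-\gamma$, where $\gamma=\arctan\sqrt\lambda$. An antiderivative of $\sin^2\psi\cos^4\psi$ is $\psi/16-\sin(4\psi)/64+\sin^3(2\psi)/48$. Therefore
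\[
 \int_0^1\frac{a^2}{\lambda q^2}\,dt
 =\frac{(1+\lambda)^3}{\lambda^{3/2}}\int_{-\gamma}^{\pi/2-\gamma}\sin^2\psi\cos^4\psi\,d\psi
 =\frac{(1+\lambda)^3}{\lambda^{3/2}}\left(\frac\pi{32}+\frac{\sin^3(2\gamma)}{24}\right).
\]
Since $\sin(2\gamma)=2\sqrt\lambda/(1+\lambda)$, this equals $\pi(1+\lambda)^3/(32\lambda^{3/2})+1/3$, which is $-8d_k$.
\end{proof}

\subsection{From the variance identity to exact sampling}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (i) is Lemma~\ref{l:matrix}. For the other parts, we use the schedule $\beta_{\bth}$ and display the dependence on $\bth$. Norms are Euclidean or operator norms, and implied constants depend only on the spectrum.

\medskip
\noindent\textbf{Step 1: Write the error as a Riemann sum.}
The variance $v_k$ is a positive polynomial in $(t,\bth)$, so $g_k$ and $\rho_k$ are smooth in $(t,h,\bth)$. Since $g_k=1$ at $h=0$, there is $h_0>0$ such that every $g_k$ is positive on the compact convex set
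\[
 \Omega=\{(t,h,\bth):0\leq t\leq1,\ 0\leq h\leq h_0,\ \|\bth\|\leq1\}.
\]
Thus $\log\rho_k$ is smooth near $\Omega$. By \eqref{e:general}, it vanishes at $h=0$ together with its first two $h$-derivatives. Taylor's formula gives $\frac12\log\rho_k=h^3G_k$, where
\[
 G_k(t,h;\bth)=\frac14\int_0^1(1-s)^2\,(\partial_h^3\log\rho_k)(t,sh;\bth)\,ds.
\]
We use this formula only to see that $G_k$ is smooth, so that each of its derivatives is bounded on $\Omega$. For $h=1/S\leq h_0$ and $\|\bth\|\leq1$, define $F_S(\bth)\in\mathbb R^r$ by
\begin{equation}
 F_{S,k}(\bth)=h\sum_{n=0}^{S-1}G_k(nh,h;\bth).
 \label{e:F}
\end{equation}
Since $D_k>0$, the product in \eqref{e:loss} becomes
\begin{equation}
 \sqrt{\lambda_k}\,D_k=\exp\big(h^2F_{S,k}(\bth)\big).
 \label{e:exp}
\end{equation}
Equal eigenvalues have equal $D_k$. By Proposition~\ref{p:loss}, the conditions $F_S(\bth)=0$, $J_S(\beta_{\bth})=0$, and $Y_S=\mu+\Sigma^{1/2}\epsilon$ are therefore equivalent.

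\medskip
\noindent\textbf{Step 2: Read off the linear part.}
Equations \eqref{e:general} and \eqref{e:condot} give, respectively,
\[
 G_k(t,0;\bth)=-\frac{v_k'''(t;\bth)}{48\,v_k(t;\bth)},
 \qquad
 G_k(t,h;0)=-\frac{h\,a_k(t)^2}{8\lambda_kq_k(t)^2}+O(h^2).
\]
At $\bth=0$ we have $v_k=q_k$, $v_k'''=0$, and $\partial_{\theta_j}v_k=2t^j(1-t)^2$. Differentiating the first formula, which is exact, gives $\partial_{\theta_j}G_k(t,0;0)=-p_j/(48q_k)$. The second derivatives of $G_k$ are bounded, so
\[
 \partial_{\theta_j}G_k(t,h;\bth)=-\frac{p_j(t)}{48\,q_k(t)}+O(h+\|\bth\|)
 \qquad\text{on }\Omega.
\]
A left Riemann sum of a fixed $C^1$ function differs from its integral by $O(h)$. Hence \eqref{e:F} and Lemma~\ref{l:integral} yield
\begin{equation}
 F_S(0)=h\bd+O(h^2),
 \qquad
 \partial_{\bth}F_S(\bth)=L+O(h+\|\bth\|).
 \label{e:linear}
\end{equation}

\medskip
\noindent\textbf{Step 3: Cancel the leading error.}
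For large $S$, integrate the Jacobian in \eqref{e:linear} along the segment from $0$ to $h\bK$. This gives
\begin{equation}
 F_S(h\bK)=h(\bd+L\bK)+O(h^2)=O(h^2).
 \label{e:residual}
\end{equation}
By \eqref{e:exp}, $\sqrt{\lambda_k}D_k=1+O(h^4)$ at $\bth=h\bK$. Now \eqref{e:loss} gives $J_S=O(h^8)$, which is part (ii).

\medskip
\noindent\textbf{Step 4: Remove the remaining error.}
Let $T(\bth)=\bth-L^{-1}F_S(\bth)$. By \eqref{e:linear}, $T(0)=O(h)$ and $\partial_{\bth}T=O(h+\|\bth\|)$. We can therefore fix $\delta\in(0,1]$ such that, for all large $S$, the map $T$ is $\frac12$-Lipschitz on the ball $\|\bth\|\leq\delta$ and $\|T(0)\|\leq\delta/2$. Then $T$ maps this ball into itself. By Banach's theorem it has exactly one fixed point $\bth_S$ there, and its fixed points are the zeros of $F_S$. For large $S$ the ball also contains $h\bK$, so
\[
 \|\bth_S-h\bK\|
 \leq\|T(\bth_S)-T(h\bK)\|+\|T(h\bK)-h\bK\|
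 \leq\tfrac12\|\bth_S-h\bK\|+\|L^{-1}F_S(h\bK)\|.
\]
By \eqref{e:residual}, $\bth_S=h\bK+O(h^2)$. Together with the equivalences in Step~1, this proves part (iii).
\end{proof}

\end{document}
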